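# Partial DNA Assembly: Weaker Bridging Conditions and a Rate-Distortion Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When shotgun reads do not determine a genome, an assembler returns a graph, and the logarithm of its number of Eulerian cycles measures what remains unknown. Shomorony, Kamath, Xia, Courtade and Tse bounded this distortion by that of the $q$-mer graph under three bridging conditions. For error-free reads, we obtain the same bound with one condition deleted and another relaxed. If $q$ is given, no bridging condition is needed on repeats longer than $q-2$. Given an upper bound $\bar G$ on the genome length, this yields a guarantee that is monotone in the read length, which answers a question of theirs.

We also prove a converse for assemblers that fail with probability at most $\epsilon$ on all genomes of length at most $\bar G$ and return bideterministic graphs of suitable order. It applies to genomes of length at most $\bar G/3$ that contain a unique $k$-mer, whatever their repeat structure. For polynomially small $\epsilon$, it matches the upper bound up to a constant factor in the number of reads and a factor $1-o(1)$ in distortion.

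## I. Introduction

Shotgun sequencing samples short fragments, called reads, from random locations of a genome. Whether the genome can be recovered depends on its repeats. Ukkonen [2] identified the obstructions when every read is available, and Bresler, Bresler and Tse [3] extended them to sampled reads. When these obstructions are present, an assembler can only return a graph that describes several candidates.

Shomorony et al. [1] introduced a distortion measure for such graphs. Their main theorem states that, if the reads cover the genome $\mathbf s$ with sufficient overlap, a greedy algorithm has distortion at most $D_q(\mathbf s)$, the distortion of the $q$-mer graph, provided that

- **(a)** every triple repeat is all-bridged or all-unbridged;
- **(b)** every repeat of length at most $q$ is bridged at both copies;
- **(c)** in every pair of linked (overlapping) repeats whose link length lies in a specified range, one repeat is bridged at both copies.

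Condition (a) is likely to fail when the read length $L$ is slightly above the length of a triple repeat. The required coverage therefore has peaks as a function of $L$, and [1] asks whether these are fundamental. The lower bound given there, $D_L(\mathbf s)$, does not depend on the number of reads.

In this paper we strengthen both sides. Theorem 1 deletes (c) and relaxes (b) to bridging at one copy. If $q$ is given, it also dispenses with (a) for all repeats longer than $q-2$. Theorem 2 chooses $q$ from the data and has no peaks. Theorem 3 is a converse that depends on the number $N$ of reads. Under the restrictions listed in the abstract, and for polynomially small $\epsilon$, the upper and lower bounds both take the form $D_q(\mathbf s)$, the latter up to a factor $1-o(1)$, with

$$L-q=\Theta\Big(\frac{\bar G}{N}\ln\frac1\epsilon\Big)$$

up to rounding. Theorem 4 bounds the information left missing by the reads, with no restriction on the assembler. Both converses rest on one counting inequality: if each transition of an Eulerian cycle is frozen with probability at most $\delta$, with arbitrary dependence, then the expected logarithm of the number of spelled sequences drops by a fraction $O(\delta\log G)$, where $G$ is the genome length.

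The operations in our algorithm are known. Raising the order of a $k$-mer graph step by step comes from IDBA [4], the rule for singly bridged repeats is that of MultiBridging [3], and local versions underlie multiplex de Bruijn graphs [6]. What we add is the stopping rule and the distortion analysis. Among later works, HINGE [5] pursues maximal repeat resolution in practice. Bankevich [7] constructs a graph that represents exactly the genomes consistent with a read set. His model is deterministic and takes multiplicity constraints as input, whereas we study the tradeoff between sampling and distortion.

## II. Problem Setting

We use the model of [1]. The target is a circular sequence $\mathbf s$ of length $G\ge2$ over $\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$, with positions $0,\dots,G-1$ taken modulo $G$. Sequences that differ by a shift are identified. We observe $N$ error-free reads of length $L$, whose starting positions are independent and uniform.

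As in [1], the assembler is not told $G$. In Theorems 2 and 3 it is given an upper bound $\bar G\ge G$, and we write $\lambda=N/\bar G$. The symbol $\log$ denotes the base-2 logarithm.

### A. Repeats and Bridging

A string $w$ is a *repeat* if its copies in $\mathbf s$ are preceded by at least two different symbols and followed by at least two different symbols. Equivalently, some two copies differ both in the preceding and in the following symbol. A *triple repeat* consists of three copies of a string whose preceding symbols are not all equal and whose following symbols are not all equal.

A copy is *bridged* if some read extends past it on both sides, and a repeat is bridged if one of its copies is. A triple repeat is *all-bridged* if its three copies are bridged, and *all-unbridged* if none is.

A *context* of $w$ is a string $awb$ occurring in $\mathbf s$, where $a$ and $b$ are symbols. A string is *seen* if it occurs in a read.

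**Definition 1.** A repeat is *resolved* if all its contexts are seen, or if it has exactly two contexts and one is seen.

## III. Distortion and Reliability of Assembly Graphs

We recall the definitions of [1]. A *sequence graph of order $k$* is a directed multigraph whose edges are labeled by $k$-mers and whose nodes are labeled by $(k-1)$-mers. The label of an edge begins with the label of its tail and ends with the label of its head. Parallel edges with equal labels are regarded as one edge.

Such a graph $\Gamma$ is *sufficient* for $\mathbf s$ if some closed walk $c_{\mathbf s}$ spells $\mathbf s$ and uses every edge. Then $\Gamma[\mathbf s]$ gives each edge the multiplicity with which $c_{\mathbf s}$ uses it.

**Definition 2** ([1])**.** Let $D_q(\mathbf s)$ be the logarithm of the number of circular sequences with the same multiset of $q$-mers as $\mathbf s$. The *distortion* of $\Gamma$ is

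$$D(\Gamma,\mathbf s)=\begin{cases}\log \mathrm{ec}(\Gamma[\mathbf s])&\text{if $\Gamma$ is sufficient for }\mathbf s,\\ D_1(\mathbf s)+1&\text{otherwise,}\end{cases}$$

where $\mathrm{ec}$ counts Eulerian cycles without distinguishing the copies of an edge.

The quantity $D_q(\mathbf s)$ is nonincreasing in $q$. Let $\overline{\mathcal C}_q(\mathbf s)$ be the set of $q$-mers of $\mathbf s$. The *graph of* a set of $q$-mers has one edge for each member and one node for each $(q-1)$-mer that they contain. The graph of $\overline{\mathcal C}_q(\mathbf s)$ is sufficient and has distortion $D_q(\mathbf s)$. With multiplicities, it is the $q$-mer graph $B_q(\mathbf s)$.

A lower bound for an individual genome must exclude assemblers that simply guess that genome.

**Definition 3.** A possibly randomized algorithm is *$\epsilon$-reliable* if, for every circular sequence of length at most $\bar G$, its output on $N$ reads is sufficient with probability at least $1-\epsilon$.

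## IV. A Lifting Algorithm for Partial Assembly and Its Guarantees

The algorithm infers the $(j+1)$-mers of $\mathbf s$ from its $j$-mers, consulting the reads only at repeats.

> **Algorithm 1** (Lifting). Input: the reads, and integers $1\le k\le Q\le L$.
>
> 1. Let $\mathcal S_k$ be the set of seen $k$-mers.
> 2. For $j=k,\dots,Q-1$, build $\mathcal S_{j+1}$ as follows. For each node $w$ of the graph of $\mathcal S_j$, let $A=\{a:aw\in\mathcal S_j\}$, $B=\{b:wb\in\mathcal S_j\}$, and $O=\{(a,b)\in A\times B: awb\text{ is seen}\}$. Apply the first rule that fits.
>    - If $|A|=1$ or $|B|=1$, insert $awb$ for all $(a,b)\in A\times B$.
>    - If $O$ projects onto both $A$ and $B$, insert $awb$ for all $(a,b)\in O$.
>    - If $A=\{a,a'\}$, $B=\{b,b'\}$ and $O=\{(a,b)\}$, insert $awb$ and $a'wb'$.
>    - Otherwise, stop and return the graph of $\mathcal S_j$.
> 3. Return the graph of $\mathcal S_Q$.

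As long as the sets $\mathcal S_j$ are correct they have at most $G$ elements, so the running time is polynomial.

**Theorem 1.** *Let $k\le q\le L$, and suppose that every $k$-mer of $\mathbf s$ is seen. Algorithm 1 returns a sufficient graph $\Gamma$ with $D(\Gamma,\mathbf s)\le D_q(\mathbf s)$ in each of the following cases:*

1. *$Q=q$, and every repeat of length between $k-1$ and $q-2$ is resolved.*
2. *$Q=L$, every repeat of length between $k-1$ and $q-2$ is bridged, and every triple repeat is all-bridged or all-unbridged.*

The covering assumption in [1] serves to make consecutive reads overlap in at least $k$ symbols, which implies ours. So case 2 gives the guarantee of [1, Theorem 2] from weaker hypotheses, again without knowledge of $q$. Case 1 allows any bridging pattern on longer repeats.

To choose $q$ from the data, we give the algorithm an error budget. Before round $j$, let $n_j$ be the sum of $|A||B|$ over the nodes with $|A|,|B|\ge2$. The *budgeted* algorithm uses $Q=L$, but returns the graph of $\mathcal S_j$ as soon as

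$$\sum_{i=k}^{j}n_i\,e^{-\lambda(L-i)}>\epsilon/2 .$$

Let $n_j(\mathbf s)$ be the value of $n_j$ when $\mathcal S_j=\overline{\mathcal C}_j(\mathbf s)$. It is at most 16 times the number of repeats of length $j-1$.

**Theorem 2.** *Suppose that*

$$\min\{N,\bar G\}\,e^{-(N-1)(L-k+1)/\bar G}\le\epsilon/2. \tag{1}$$

*Then the budgeted algorithm is $\epsilon$-reliable. For every $\mathbf s$ of length at most $\bar G$, its distortion equals $D_{q^*}(\mathbf s)$ with probability at least $1-\epsilon$, where $q^*$ is the largest $q\in[k,L]$ such that*

$$\sum_{j=k}^{q-1}n_j(\mathbf s)\,e^{-\lambda(L-j)}\le\epsilon/2. \tag{2}$$

Condition (1) does not involve the repeats of $\mathbf s$. As $L$ grows, it continues to hold and $q^*$ does not decrease. Thus, in the error-free model, neither the coverage peaks nor the gaps in the distortion curves of [1] are fundamental. Our algorithm uses exact substrings, so we do not claim for it the tolerance to read errors that motivated the overlap-based design in [1].

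## V. Distortion on an Arbitrary Genome

We now turn to lower bounds. A sequence graph is *bideterministic* if the edges leaving any node have distinct labels, and so do the edges entering it. Every output of Algorithm 1 has this property. Bankevich [7, Theorem 2] shows that it is necessary for a graph to preserve contigs in his weak sense. A bideterministic graph may have many nodes with the same label, so it can resolve repeats much longer than its order.

Call $q$ *critical* for $\mathbf s$ if some string of length $q+1$ is absent from $\mathbf s$ although both of its $q$-mers are present. This holds, for instance, if $\mathbf s$ has a repeat of length $q-1$ with at most three copies.

**Theorem 3.** *Let $k_0\le q\le L\le G\le\bar G/3$, and suppose that some $k_0$-mer occurs exactly once in $\mathbf s$. Consider an $\epsilon$-reliable algorithm whose output $\Gamma$ is always bideterministic and of order at least $k_0$. If $q$ is not critical for $\mathbf s$, assume also that the order is at most $q$. Put*

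$$\delta=\sqrt\epsilon\,e^{8\lambda(L-q)},\qquad r=|\overline{\mathcal C}_q(\mathbf s)|-|\overline{\mathcal C}_{q-1}(\mathbf s)|+2 .$$

*Then*

$$\Pr\{D(\Gamma,\mathbf s)\ge D_q(\mathbf s)\}\ge1-r\delta, \tag{3}$$

$$\mathbb E\min\{D(\Gamma,\mathbf s),D_q(\mathbf s)\}\ge(1-200\,\delta\log G)\,D_q(\mathbf s). \tag{4}$$

Because of the minimum, (4) is not an effect of the large penalty for insufficient graphs. Its error factor does not depend on the number of repeats or on their copy numbers.

**Corollary 1.** *Let $\gamma>0$, $\epsilon\le\min\{1/2,\bar G^{-\gamma}\}$ and $q=L-\lfloor\bar G\ln(1/\epsilon)/(32N)\rfloor$. Suppose that $\mathbf s$ and an algorithm using $N$ reads satisfy the hypotheses of Theorem 3. Then*

$$\mathbb E\min\{D(\Gamma,\mathbf s),D_q(\mathbf s)\}\ge(1-200\,\epsilon^{1/4}\log G)\,D_q(\mathbf s).$$

*With $1+\lceil64(1+1/\gamma)N\rceil$ reads and $k=q$, the budgeted algorithm is $\epsilon$-reliable and has distortion at most $D_q(\mathbf s)$ with probability at least $1-\epsilon$.*

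*Proof.* The choice of $q$ gives $\delta\le\epsilon^{1/4}$. It also gives $L-q+1>\bar G\ln(2/\epsilon)/(64N)$. With the larger number of reads, the left side of (1) is therefore at most $\bar G(\epsilon/2)^{1+1/\gamma}\le\epsilon/2$. ∎

At this precision the plain $q$-mer graph already suffices. The gain from lifting is that, above order $k$, the error budget (2) counts only repeats.

Bideterminism cannot be dropped, even for the bound $D_L(\mathbf s)$ stated in [1]. Let $\mathbf s=\mathsf C\mathsf A^n\mathsf T\mathsf A^n$ with $n\ge L\ge3$. Moving symbols between the two runs shows that $D_L(\mathbf s)=\log(2n-2L+3)$. Consider the order-1 graph with edges

$$z\xrightarrow{\mathsf C}u,\quad u\xrightarrow{\mathsf A}u,\quad u\xrightarrow{\mathsf A}z,\quad z\xrightarrow{\mathsf T}v,\quad v\xrightarrow{\mathsf A}v,\quad v\xrightarrow{\mathsf A}z .$$

It has distortion zero for $\mathbf s$, and it is sufficient for every sequence with the same set of 3-mers. A reliable algorithm of order at least 3 stays reliable if it substitutes this graph whenever its own output has that set of 3-mers. The multiplicities in $\Gamma[\mathbf s]$ then supply the run lengths for free.

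The next result concerns the missing information itself, and so needs no restriction on the assembler. It is a quantitative counterpart of the ambiguity conditions in [2], [3].

**Theorem 4.** *Let $q\le L\le G$, and suppose that some $q$-mer occurs exactly once in $\mathbf s$. Let $\mathbf x$ be uniform among the sequences with the same multiset of $q$-mers as $\mathbf s$, and let $\mathcal R$ consist of $N$ reads from $\mathbf x$. Then*

$$H(\mathbf x\mid\mathcal R)\ge\Big(1-160\,\frac{N(L-q)}{G}\log G\Big)D_q(\mathbf s).$$

We have not optimized the constants. We leave open the exact tradeoff for constant $\epsilon$, and the tradeoff for the graph distortion when $G$ is known exactly.

## VI. Proofs of Main Results

### A. Theorem 1

Suppose that $\mathcal S_j=\overline{\mathcal C}_j(\mathbf s)$, as holds for $j=k$, and consider a node $w$ in round $j$.

If $w$ is not a repeat, one of its neighboring symbols is the same at every copy, and the first rule inserts exactly its contexts. If $w$ is a repeat whose contexts are all seen, the second rule does so. If $w$ is a repeat with exactly two contexts, these differ at both ends, so when only one is seen the third rule inserts both. Hence $\mathcal S_{j+1}=\overline{\mathcal C}_{j+1}(\mathbf s)$ whenever all repeats of length $j-1$ are resolved. Case 1 follows by induction.

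In case 2, we claim that every bridged repeat is resolved. This is clear if it has two copies. Otherwise, fix two copies that differ in both neighboring symbols. They form a triple repeat with any third copy, so by hypothesis all copies have the same bridging status. All are therefore bridged.

It follows that each round is either correct or meets an unbridged repeat, for which $O=\emptyset$ and the algorithm stops. The latter cannot happen for $j<q$. The output is thus the graph of $\overline{\mathcal C}_j(\mathbf s)$ for some $j\ge q$, and $D_j(\mathbf s)\le D_q(\mathbf s)$. ∎

### B. Theorem 2

If some $k$-mer is not seen, there are $L-k+1$ consecutive positions at which no read starts. Take a union bound either over the $G$ such intervals, or over the $N$ reads that could start immediately before one. By (1), the probability is at most $\epsilon/2$.

A fixed context of length $j+1$ is unseen with probability at most $e^{-\lambda(L-j)}$. By (2), with probability at least $1-\epsilon/2$, all contexts of all repeats of length between $k-1$ and $q^*-2$ are seen.

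When neither failure occurs, the preceding induction gives $\mathcal S_j=\overline{\mathcal C}_j(\mathbf s)$ and $n_j=n_j(\mathbf s)$ for $k\le j\le q^*$. The algorithm then returns the graph of $\overline{\mathcal C}_{q^*}(\mathbf s)$. ∎

### C. The BEST Theorem and Rearrangements of $\mathbf s$

Consider a connected digraph with distinguishable edges, in which each node $v$ has in-degree and out-degree $d_v$, and a root $\rho$ has degree one. For a set $R$ of nodes other than $\rho$, let $\Phi_R$ count the ways to choose one outgoing edge at each node outside $R\cup\{\rho\}$ so that every node is led to $R\cup\{\rho\}$. Put $\tau=\Phi_\emptyset$. We use two classical facts.

- **BEST Theorem** [10]. Orderings of the exits at all nodes come from an Eulerian cycle started at $\rho$ if and only if the last exits of the nodes other than $\rho$ form a tree directed toward $\rho$. In particular, there are $\tau\prod_v(d_v-1)!$ Eulerian cycles.
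- **Matrix-tree theorem** [11]. $\Phi_R=\det\Lambda_R$, where $\Lambda_R$ is the degree matrix minus the adjacency matrix, with the rows and columns of $R\cup\{\rho\}$ deleted.

Assume that the $q$-mer at position $0$ occurs only once, and write $D=D_q(\mathbf s)$. Let $v_p$ be the $(q-1)$-mer starting at position $p$. We call $p$ a *visit* to the node $v_p$ of $B_q(\mathbf s)$.

Subdivide the edge of the unique $q$-mer by a new node $\rho$. Copies of the same edge are said to have the same *type*. A *tour* is an Eulerian cycle from $\rho$, recorded as a sequence of types. There are $2^D$ tours, one for each sequence counted in Definition 2.

We repeatedly suppress a node $v\ne\rho$ if

- all edges leaving $v$ have one type, or all edges entering $v$ have one type; or
- $v$ carries $d_v-1$ loops of one type.

To suppress $v$, we concatenate each passage through it, including any loops, into a single edge. The type of this edge is the walk that it represents. In both cases the resulting multiset of types is the same for every tour, so tours before and after the operation are in bijection.

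Let $\mathcal G$ be the final graph. Every node other than $\rho$ has at least two entering types and at least two leaving types.

Let $U$ be a set of positions. Discard its visits to suppressed nodes, add the visit to $\rho$, and add one visit for each node of $\mathcal G$ that would otherwise have none. Cut the tour of $\mathbf s$ at these visits. The pieces are the edges of an Eulerian graph $\mathcal G_U$ on the nodes of $\mathcal G$. Let $d_v(U)$ be its degrees, and let $m_e(U)$ be the number of pieces that begin with type $e$. Define

$$F(U)=\frac{\tau(\mathcal G_U)\prod_v(d_v(U)-1)!}{\prod_e m_e(U)!}. \tag{5}$$

The numerator counts the Eulerian cycles of $\mathcal G_U$. Such a cycle is determined by the tour that it spells, together with the order in which it uses the pieces beginning with $e$, for each type $e$. Consequently:

$$\text{each tour is spelled by at most a fraction }1/F(U)\text{ of the Eulerian cycles of }\mathcal G_U. \tag{6}$$

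In particular, these cycles spell at least $F(U)$ different sequences, and $F(U)\le2^D$. If $U$ contains all positions, each tour is spelled by exactly $\prod_e m_e(U)!$ cycles, so $F(U)=2^D$.

**Lemma 1.** *If $U$ is a random set with $\Pr\{p\notin U\}\le\delta$ for every position $p$, then*

$$\mathbb E\log F(U)\ge(1-160\,\delta\log G)\,D .$$

No independence is assumed. We first deduce Theorems 3 and 4, and prove the lemma in Section VI-F.

### D. Theorem 3

Place the unique $k_0$-mer at position $0$, and put $t=L-q$. Call $\Gamma$ *regular* if it is sufficient for $\mathbf s$ and has order at most $q$. In that case, let $c(p)$ be the tail of the edge that $c_{\mathbf s}$ uses at position $p$. Let $E_0$ be the event that $\Gamma$ is sufficient for $\mathbf s$ and has order greater than $q$.

**Lemma 2.** *We have $\Pr(E_0)\le\delta$. Moreover, if $i\ne j$ and $v_i=v_j$, then*

$$\Pr\{\Gamma\text{ is regular and }c(i)\ne c(j)\}\le\delta .$$

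To deduce the theorem, let $f(p)$ be the first visit to $v_p$. If $\Gamma$ is regular, set $U=\{p:c(p)=c(f(p))\}$. Otherwise, let $U$ contain all positions. Lemma 2 gives $\Pr\{p\notin U\}\le\delta$.

If $\Gamma$ is regular, visits in $U$ to the same node of $B_q(\mathbf s)$ are at the same node of $\Gamma$. Every Eulerian cycle of $\mathcal G_U$ then yields an Eulerian cycle of $\Gamma[\mathbf s]$ that spells the same sequence, so $D(\Gamma,\mathbf s)\ge\log F(U)$. This inequality also holds if $\Gamma$ is not sufficient. Hence

$$\min\{D(\Gamma,\mathbf s),D\}\ge\log F(U)-D\,\mathbf 1_{E_0},$$

and Lemma 1 gives (4).

For (3), call $p\in\{1,\dots,G-1\}$ a *return* if $f(p)<p$ and the $q$-mer at $p-1$ has no earlier occurrence. Among the first traversals of edges of $B_q(\mathbf s)$, exactly $|\overline{\mathcal C}_{q-1}(\mathbf s)|-1$ lead to a new node. So there are at most $r-1$ returns. With probability at least $1-r\delta$, all returns lie in $U$ and $E_0$ does not occur.

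On this event every $p$ lies in $U$, by induction on $p$. We may assume that $\Gamma$ is regular, that $f(p)<p$, and that $p$ is not a return. Then the $q$-mer at $p-1$ also occurs at $p'-1$ for some $1\le p'<p$. By induction $c(p-1)=c(p'-1)$, and bideterminism gives $c(p)=c(p')=c(f(p))$. Thus $F(U)=2^D$, which proves (3). ∎

*Proof of Lemma 2.* We use the standard two-point method, comparing $\mathbf s$ with a longer sequence that has nearly the same read distribution.

Let $\alpha$ be the walk of $\mathbf s$ in $B_q(\mathbf s)$ from visit $i$ to visit $j$, and let $\beta$ be the walk from $j$ to $i$. Both are closed walks at the same node. Put $K=\lfloor\bar G/G\rfloor\ge3$, and let $\mathbf s'$ be the circular sequence spelled by

$$(\beta\alpha)^{K-1}\alpha\beta .$$

Its length is $KG\le\bar G$. Read cyclically, this walk contains both $\alpha\alpha$ and $\beta\beta$.

The read of $\mathbf s$ at position $p$ is a walk of $t+1$ edges, with interior visits $p+1,\dots,p+t$. If none of these is $i$ or $j$, the walk lies inside $\alpha$ or $\beta$, and it occurs at all $K$ positions of $\mathbf s'$ that correspond to $p$. Put $\theta_p=1$ in this case. For the at most $2t$ other positions $p$, the read still occurs at the $K-2$ corresponding positions in the first $K-2$ periods of $(\beta\alpha)^{K-1}$. Put $\theta_p=1-2/K$ for these.

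Let $\pi$ and $\pi'$ be the distributions of one read under $\mathbf s$ and $\mathbf s'$. Then $\pi'(y)\ge\sum_p\theta_p/G$, where $p$ ranges over the occurrences of $y$ in $\mathbf s$. By Cauchy–Schwarz and $(K-2)G\ge\bar G/4$,

$$\sum_{y:\,\pi(y)>0}\frac{\pi(y)^2}{\pi'(y)}\le\frac1G\sum_{p=0}^{G-1}\frac1{\theta_p}\le1+\frac{4t}{(K-2)G}\le e^{16t/\bar G}.$$

Let $E$ be the event that $\Gamma$ is not sufficient for $\mathbf s'$. Reliability gives $\Pr_{\mathbf s'}(E)\le\epsilon$. Applying Cauchy–Schwarz to the likelihood ratio of the $N$ reads,

$$\Pr\nolimits_{\mathbf s}(E)\le\big(\epsilon\,e^{16\lambda t}\big)^{1/2}=\delta. \tag{7}$$

Now suppose that $\Gamma$ is regular and is also sufficient for $\mathbf s'$. Since $c_{\mathbf s}$ uses every edge, exactly one edge $e_0$ of $\Gamma$ has a label that begins with the unique $k_0$-mer. Say that the edge at position $0$ belongs to $\beta$; the case of $\alpha$ is symmetric.

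While spelling $\beta\beta$, the walk of $\mathbf s'$ in $\Gamma$ uses $e_0$ once in each copy of $\beta$. Going forward from the first use, bideterminism forces it to follow $c_{\mathbf s}$, so it reaches the junction of the two copies at $c(i)$. Going backward from the second use, it reaches the same junction at $c(j)$. Hence $c(i)=c(j)$, and (7) proves the second assertion.

If $q$ is not critical, $E_0$ is empty by assumption. Otherwise, take an absent $(q+1)$-mer whose prefix occurs at position $i-1$ and whose suffix occurs at position $j$. Then $v_i=v_j$ and $i\neq j$, and this $(q+1)$-mer occurs in $\mathbf s'$ at the junction $\beta\beta$. All edge labels of a graph sufficient for $\mathbf s$ occur in $\mathbf s$. So $E_0\subseteq E$, and (7) applies again. ∎

### E. Theorem 4

The same graph $\mathcal G$ serves for every possible $\mathbf x$. Distinguish all its edges, and let $\sigma$ be a uniform Eulerian cycle. It spells a uniform $\mathbf x$. We specify the start of a read by an edge of $\mathcal G$ and an offset within that edge, so that the starts are independent of $\sigma$.

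Reveal the starts. Also reveal, at each visit to a node of $\mathcal G$ that is interior to a read, the pair of edges that $\sigma$ joins there. These data determine $\mathcal R$. Let $U$ be the set of visits interior to no read. Given $\sigma$, each visit lies outside $U$ with probability at most $N(L-q)/G$.

Any cycle that joins the revealed pairs produces the same data from the same starts. So, given the data, $\sigma$ is uniform among these cycles, which are the Eulerian cycles of $\mathcal G_U$. By (6), the conditional probability of $\mathbf x$ is at most $1/F(U)$. Therefore $H(\mathbf x\mid\mathcal R)\ge\mathbb E\log F(U)$. Lemma 1, applied for each fixed $\sigma$, finishes the proof. ∎

### F. Lemma 1

Call a node of $\mathcal G$ *heavy* if its degree is at least three. We proceed in three steps:

- We bound the amount of branching at heavy nodes by a multiple of $D$.
- We bound the loss at nodes of degree two. These can be far more numerous than $D$, so we assign them weights whose sum is at most $2D$.
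- We bound the loss at heavy nodes in terms of their branching.

Let $a_v$ be $d_v$ minus the largest multiplicity of a type leaving $v$. Define $a'_v$ likewise for entering types. Let $\kappa$ be the sum, over heavy nodes, of the number of entering types and the number of leaving types.

**Claim 1.** *We have $\sum_{v\text{ heavy}}a_v\le8.5D$ and $\kappa\le32D$.*

*Proof.* Given a tour, let $\mu_v$ be $d_v-1$ minus the largest frequency of a type among the first $d_v-1$ exits from $v$. Define $\mu'_v$ likewise from the last $d_v-1$ entries to $v$. Then $\mu_v\ge a_v-1$ and $\mu_v'\ge a_v'-1$.

A multinomial coefficient with parts $m_1\ge m_2\ge\cdots$ is at least $\prod_{i\ge2}\binom{2m_i}{m_i}\ge2^{m_2+m_3+\cdots}$. By the BEST Theorem, the exits other than the last can be permuted independently at all nodes. Applying this to the tour and to its reversal, we see that every tour satisfies

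$$\sum_v\mu_v\le D,\qquad\sum_v\mu'_v\le D. \tag{8}$$

We now bound the number $h$ of heavy nodes. By (8), at most $D$ of them have $a_v\ge2$. Any other heavy node $v$ has leaving multiplicities $(n,1)$ with $n\ge2$. Let $e$ be its type of multiplicity $n$, and let $u$ be the head of $e$.

A node $u$ with $a'_u\ge2$ receives at most $1+a'_u/2\le2\mu'_u$ types of multiplicity at least two. So at most $2D$ of these nodes $v$ have $a'_u\ge2$.

In the remaining case, $u$ has entering multiplicities $(n,1)$. Then $u$ determines $v$. Also $u\ne v$, since otherwise $v$ would have been suppressed. Take a uniform tour, and condition on $\mu_v=\mu'_u=0$ if this is possible. The first entry to $u$ and the last exit from $v$ are then the edges of multiplicity one. Between them, the tour reads

$$\omega_0\,e\,\omega_1\,e\cdots e\,\omega_n,$$

where each $\omega_i$ is a walk from $u$ to $v$ with neither node in its interior. Permuting the $\omega_i$ preserves the conditioning event, so their order is uniform. Their first edges are the $n+1$ exits from $u$, which do not all have one type. Hence $\mu_u=0$ has conditional probability at most $1/(n+1)\le1/3$.

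It follows that $\mathbb E(\mu_v+\mu'_u+\mu_u)\ge2/3$. By (8), there are at most $4.5D$ such nodes $v$.

Altogether $h\le7.5D$. By (8), the sums of $a_v$ and of $a'_v$ over heavy nodes are each at most $D+h$. A node has at most $a_v+1$ leaving types and $a'_v+1$ entering types, so $\kappa\le2D+4h\le32D$. ∎

Let $U'$ be $U$ together with all visits to heavy nodes, and put $\mathcal G'=\mathcal G_{U'}$. Let $W$ be the set of degree-two nodes that have a visit outside $U$. Determinantal descriptions of Eulerian cycles in graphs of degree two go back to Bouchet [8]; see also Anari [9]. We derive the form that we need, which allows other degrees to be present.

**Claim 2.** *There are weights $w_v\ge0$ on the degree-two nodes, not depending on $U$, such that $\sum_vw_v\le2D$ and*

$$\log\frac{\tau(\mathcal G)}{\tau(\mathcal G')}\le\sum_{v\in W}w_v .$$

*Proof.* Define a matrix $P$, indexed by the distinguishable edges of $\mathcal G$, as follows. Put $P(e,f)=1/d_v$ if $e$ enters and $f$ leaves the same node $v\ne\rho$, and $P(e,f)=0$ otherwise. This matrix factors through the nodes other than $\rho$. The identity $\det(I-M_1M_2)=\det(I-M_2M_1)$ and the matrix-tree theorem therefore give

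$$\det(I-P)=\tau(\mathcal G)\Big/\prod_vd_v. \tag{9}$$

At a degree-two node $v$, say that the tour of $\mathbf s$ joins $e$ to $f$ and $e'$ to $f'$. Put

$$\xi_v=(\mathbf 1_e-\mathbf 1_{e'})/\sqrt2,\qquad\zeta_v=(\mathbf 1_f-\mathbf 1_{f'})/\sqrt2.$$

Let $X$ and $Y$ have columns $\xi_v$ and $\zeta_v$ respectively, and set

$$J=Y^{\top}(I-P)^{-1}X,\qquad Z=(I-J)/2 .$$

Splitting $v$ into two degree-one nodes, as prescribed by $\mathbf s$, adds $\xi_v\zeta_v^{\top}$ to $P$. Splitting all nodes of $W$ gives a subdivision of $\mathcal G'$, which has the same $\tau$ as $\mathcal G'$. By (9) for both graphs and the same determinant identity,

$$\tau(\mathcal G')/\tau(\mathcal G)=\det Z_W, \tag{10}$$

where $Z_W$ is the principal submatrix on $W$. In particular, by the BEST Theorem, $\det Z$ is the fraction of Eulerian cycles that agree with $\mathbf s$ at all degree-two nodes. These include all cycles that spell $\mathbf s$, so $\det Z\ge2^{-D}$.

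Next we show that $\|J\|\le1$. Given a vector $x$, let $z=(I-P)^{-1}Xx$, so that $z=Pz+Xx$. The vector $Pz$ is constant on the edges entering each node, and is thus orthogonal to $Xx$. Hence $\|z\|^2=\|Pz\|^2+\|x\|^2$. The vectors $\zeta_v$, together with the normalized indicators of the sets of edges leaving each node, are orthonormal. Bessel's inequality gives $\|Pz\|^2+\|Y^{\top}z\|^2\le\|z\|^2$. Therefore $\|Jx\|\le\|x\|$.

Let $S=(Z+Z^{\top})/2$. From $\|J\|\le1$ we get $Z^{\top}Z\preceq S\preceq I$. So $S$ is positive definite and $\det S\ge2^{-2D}$. Using the matrix logarithm, define $w_v=-(\log S)_{vv}$. These weights are nonnegative, and their sum is $-\log\det S\le2D$.

We can write $Z_W=S_W^{1/2}(I+C)S_W^{1/2}$ with $C$ real and skew-symmetric. Since $\det(I+C)\ge1$, we have $\det Z_W\ge\det S_W$ (the Ostrowski–Taussky inequality). Let $x_1,\dots,x_{|W|}$ be an orthonormal eigenbasis of $S_W$, extended by zeros. By concavity of the logarithm,

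$$\log\det S_W=\sum_i\log(x_i^{\top}Sx_i)\ge\sum_ix_i^{\top}(\log S)x_i=-\sum_{v\in W}w_v .$$

Together with (10), this proves the claim. ∎

For the heavy nodes we use the following bound, which is checked separately for $\eta\le1/2$ and $\eta>1/2$:

$$\log\min\{G,1/(1-\eta)\}\le2\eta\log G\qquad(0\le\eta\le1). \tag{11}$$

**Claim 3.** *We have $\mathbb E\log\big(\tau(\mathcal G')/\tau(\mathcal G_U)\big)\le4\delta\kappa\log G$.*

*Proof.* A type of multiplicity at least two has both ends at heavy nodes, so its copies are edges of $\mathcal G'$. Group them into a *bundle*, and let every other edge of $\mathcal G'$ be a bundle by itself.

Let $\eta_b$ be the fraction of edges in bundle $b$ that have an end visit outside $U$. The remaining edges of $b$ are also edges of $\mathcal G_U$. End visits outside $U$ occur only at heavy nodes. For each of the $\kappa$ incidences between a type and a heavy node, the expected fraction of its visits outside $U$ is at most $\delta$. Hence $\mathbb E\sum_b\eta_b\le\delta\kappa$.

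Let $R$ be the set of nodes other than $\rho$ that are tails of bundles with $\eta_b>1/2$. Deleting from a tree its edges leaving $R$ shows that $\tau(\mathcal G')\le G^{|R|}\Phi_R(\mathcal G')$. Grouping the forests counted by $\Phi_R(\mathcal G')$ according to the bundles they use shows that

$$\Phi_R(\mathcal G_U)\ge\Phi_R(\mathcal G')\prod_{b:\,\eta_b\le1/2}(1-\eta_b).$$

We also have $\Phi_R(\mathcal G_U)\le G^{|R|}\tau(\mathcal G_U)$. To see this, add the nodes of $R$ one at a time. Adding $v$ to a set $R'$ multiplies $\Phi_{R'}(\mathcal G_U)$ by $y_v$, where $\Lambda_{R'}y=\mathbf 1_v$, by Cramer's rule. Extend $y$ by zero to $R'\cup\{\rho\}$. Since in-degrees equal out-degrees,

$$y_v=y^{\top}\Lambda_{R'}y=\frac12\sum_{\text{edges }u\to u'}(y_u-y_{u'})^2\ge\frac{2y_v^2}{G+1}.$$

The last step is Cauchy–Schwarz along an Eulerian cycle, which passes through $\rho$ and $v$ and has at most $G+1$ edges. Thus $y_v\le G$, as required.

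Combining the three bounds with (11),

$$\log\frac{\tau(\mathcal G')}{\tau(\mathcal G_U)}\le2|R|\log G+\sum_{b:\,\eta_b\le1/2}2\eta_b\log G\le4\log G\sum_b\eta_b .$$

Taking expectations proves the claim. ∎

It remains to treat the factorials in (5). Let $M_v(U)$ be the multinomial coefficient whose parts are the numbers $m_e(U)$ for the types $e$ leaving $v$. Let $M_v$ be its value when $U$ contains all positions. Then

$$F(U)=\tau(\mathcal G_U)\prod_v\frac{M_v(U)}{d_v(U)} .$$

The factor of a node that is not heavy always equals 1. Since $d_v(U)\le d_v$,

$$D-\log F(U)\le\log\frac{\tau(\mathcal G)}{\tau(\mathcal G')}+\log\frac{\tau(\mathcal G')}{\tau(\mathcal G_U)}+\sum_{v\text{ heavy}}\log\frac{M_v}{M_v(U)}. \tag{12}$$

Fix a heavy node $v$ and a most frequent leaving type, of multiplicity $m$. Among the $a_v$ exits of other types, first delete those whose visits are outside $U$. Each deletion divides the multinomial coefficient by at most $G$. Suppose that $a\le a_v$ of them remain. Deleting a fraction $\eta$ of the exits of the most frequent type then divides the coefficient by

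$$\prod_{i=1}^{a}\frac{m+i}{(1-\eta)m+i}\le\min\{G,1/(1-\eta)\}^{a_v}.$$

As $\mathbb E\eta\le\delta$, inequality (11) gives $\mathbb E\log(M_v/M_v(U))\le3\delta a_v\log G$.

Finally, each degree-two node lies in $W$ with probability at most $2\delta$. Taking expectations in (12) and using Claims 1–3,

$$D-\mathbb E\log F(U)\le4\delta D+128\,\delta D\log G+25.5\,\delta D\log G\le160\,\delta D\log G .$$

This proves Lemma 1. ∎
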